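# The constant 1/4 in the friendship paradox: a lower bound and a rigidity theorem for connected latent spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan proved that the friendship paradox index of a sufficiently sparse random geometric graph on the circle, with smooth positive node density and diverging degrees, converges to $1/4$. We show that this constant is extremal and identifies the model. Consider a latent space graph whose latent space is connected, whose connection probabilities vary continuously in $L^1$, and whose expected degrees lie between $k$ and $(n-1)/20$. Divide the index among the nodes by splitting the contribution of each edge equally between its ends. At some latent position, the expected share is at least $1/4-O(k^{-1/2})$. If it is at most $1/4+\varepsilon$ everywhere, with $\varepsilon$ and $1/k$ small, then the graph can be coupled with a random geometric graph on the circle, with relative error $O(\sqrt\varepsilon+k^{-1/4})$ in expectation at every node. For such models with constant expected degree and clustering, vanishing density and diverging degrees, the index itself is at least $1/4-o_P(1)$, and it converges to $1/4$ exactly when the graph is asymptotically the circle model. The proofs rest on a stability theorem for local clustering near $3/4$, which needs no group structure and has the optimal exponent.

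## 1. Introduction

Feld [5] observed that, on average, people have fewer friends than their friends do. The friendship paradox index measures this effect by averaging, over all nodes, the mean degree of the neighbors minus the degree of the node. It has been computed in the Erdős–Rényi and configuration models [1], in locally tree-like graphs [8], and in random geometric graphs (RGGs) on the circle [15, 16]. See [13] for a survey.

For the RGG on the circle with $n$ nodes, a smooth positive density $f$ and radius $r_n$, where $r_n\to0$ and $nr_n\to\infty$, Yuan [16] showed that the index is asymptotic to
$$\frac14+\frac{nr_n^3}{3}\int_0^1 f'(x)^2\,dx .$$
Thus no such density brings the index below $1/4$. This raises two questions. Can another geometry, or another connection rule, produce a weaker paradox? And does the value $1/4$ determine the geometry?

In this paper, we answer both questions for sparse latent space graphs with a connected latent space and large degrees. The precise conditions are in Assumption 1. The latent space may have any dimension, and the connection probability need not be a function of distance. There are three results.

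- The expected share of the index is at least $1/4-O(k^{-1/2})$ at some position, where $k$ is the least expected degree. If no position has a share much above $1/4$, the graph is close in edit distance to an RGG on the circle, possibly nonuniform (Theorem 5.2).
- Suppose also that expected degree and local clustering do not depend on the position, and that the edge density tends to zero. Then the index itself is at least $1/4-o_P(1)$. It converges to $1/4$ if and only if the graph is asymptotically the uniform RGG on the circle (Theorem 5.3). This is a converse to the uniform case of [16].
- For a fixed model, the largest limiting expected friendship index of a node is at least $1/4$. Equality forces the graph to have exactly the law of the uniform RGG on the circle (Corollary 5.4).

Without homogeneity the bound concerns the worst position. We show that it can fail for the average.

The mechanism is clustering. When expected degrees are constant and large, the expected paradox at a position is essentially one minus its local clustering coefficient, which is $3/4$ on the circle [3]. Krioukov [12] argued that constant expected degree and strong uniform clustering lead to one-dimensional geometry, by approximately solving a maximum entropy problem. Theorem 5.1 proves a statement of this kind near the value $3/4$. It applies to every sparse regular model with a connected latent space, and requires no maximum entropy assumption. Connectedness of the graph alone would not suffice, since connected regular graphs can have clustering close to one [6].

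The closest rigorous results concern groups. For translation invariant kernels on a compact connected abelian group, the bound $3/4$ is a case of the Riesz–Sobolev inequality of Christ and Iliopoulou [2], which reformulates an inequality of Tao [14]. They also prove square-root stability, with constants that in general depend on the density. Jing and Tran [10] solve the related inverse problem for product sets in compact connected groups. These arguments rely on translations, which are not available here.

We borrow three ideas. The combination of submodularity with the intermediate value theorem comes from Kemperman [11] and Tao [14]. Recovering a circle from an almost linear pseudometric is the strategy of [10]. The reading of clustering as the cut around a neighborhood appears in [7], and we combine it with the classical identities for crossing cuts [4]. The main new step is to slide a pair of half-overlapping neighborhoods continuously through the space (Proposition 4.1).

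Section 2 contains the definitions and lemmas. Section 3 proves the lower bound for regular kernels, and Section 4 determines the local structure of kernels that nearly attain it. Section 5 proves the main theorems and discusses their sharpness. The lemmas are proved in Section 6.

**Notations:** Unless stated otherwise, constants in $O(\cdot)$ are absolute, and "small" and "large" refer to absolute thresholds. We write $\mathbf 1[E]$ for an indicator, $\|t\|$ for the distance from $t$ to $0$ on a circle, and $o_P(1)$ for a term tending to zero in probability.

## 2. Preliminaries

Let $A$ be the adjacency matrix of a graph on $n$ nodes, with degrees $d_i$.

**Definition 2.1.** The *friendship index* and the *share* of node $i$ are
$$\Delta_i=\sum_{j:A_{ij}=1}\Big(\frac{d_j}{d_i}-1\Big),\qquad \Gamma_i=\frac12\sum_{j:A_{ij}=1}\Big(\frac{d_j}{d_i}+\frac{d_i}{d_j}-2\Big).$$
The *friendship paradox index* is $\mathcal F_n=\frac1n\sum_i\Delta_i=\frac1n\sum_i\Gamma_i$.

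The second expression is the usual symmetrization showing that $\mathcal F_n\ge0$ [1].

**Definition 2.2.** Let $(S,\mu)$ be a probability space and let $W:S^2\to[0,1]$ be symmetric and measurable. The *latent space graph* has independent positions $X_1,\dots,X_n$ with law $\mu$. Given the positions, each pair $ij$ is an edge independently with probability $W(X_i,X_j)$. The RGG $\mathcal G_n(f,r)$ is the case $S=\mathbb R/\mathbb Z$, $\mu(dx)=f(x)dx$ and $W(x,y)=\mathbf 1[\|x-y\|\le r]$.

We use the notation
$$D(x)=\int W(x,y)\mu(dy),\qquad k_x=(n-1)D(x),\qquad k=\inf_x k_x,\qquad \nu_x(dy)=\frac{W(x,y)}{D(x)}\mu(dy),$$
$$\gamma_n(x)=\mathbb E[\Gamma_1\mid X_1=x],\qquad b(x)=1-\iint W(y,z)\,\nu_x(dy)\nu_x(dz).$$
Thus $1-b(x)$ is the local clustering coefficient, and $\mathbb E[\mathcal F_n]=\int\gamma_n\,d\mu$. We call the model *homogeneous* if $D$ and $b$ are constant. No symmetry is required.

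**Assumption 1.** $S$ is a connected separable metric space, $\mu$ is a Borel measure of full support, and $x\mapsto W(x,\cdot)$ is continuous from $S$ to $L^1(\mu)$. Moreover, $0<\inf D\le\sup D\le 1/20$.

The continuity condition allows sharp thresholds. It holds for RGGs with a positive density on any compact connected Riemannian manifold, and for every continuous kernel, such as those in [9]. The models in [16] satisfy Assumption 1 for large $n$. We have not optimized the number $1/20$.

The first lemma computes the expected paradox at a given position.

**Lemma 2.3.** *Suppose Assumption 1 holds and $k\ge1$. For $x,y\in S$, put*
$$\lambda=\frac{D(x)}{D(y)},\qquad \psi=\frac{(\lambda-1)^2}{\lambda},\qquad a=\int W(y,z)\nu_x(dz).$$
*There are functions $0\le E_1\le E_2\le 2(\psi+3)(e^{-k_x}+e^{-k_y})$ such that*
$$\mathbb E[\Delta_1\mid X_1=x]=b(x)+k_x\int(\lambda^{-1}-1-E_1)\,\nu_x(dy),\tag{1}$$
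$$\gamma_n(x)=\frac12\int\big[k_x\psi+(1-a)+\lambda(1-\lambda a)-k_xE_2\big]\,\nu_x(dy).\tag{2}$$
*In particular, $\gamma_n(x)=b(x)+O(ke^{-k})$ if $D$ is constant.*

A *normalized kernel* is a symmetric measurable $W:S^2\to[0,1]$ on a measure space $(S,m)$ of finite mass $M$, such that $\int W(x,y)m(dy)=1$ for every $x$. We define $b$ as above, with $\nu_x=W(x,\cdot)m$. A model with $D\equiv p$ is normalized by $m=\mu/p$. The next lemma reduces the general model to this case.

**Lemma 2.4.** *Suppose Assumption 1 holds, $k$ is large, and $\gamma_n\le1$ on $S$. Put $m(dy)=\mu(dy)/D(y)$, so that $M\ge20$. There is a normalized kernel $W'$ on $(S,m)$, with $x\mapsto W'(x,\cdot)$ continuous in $L^1(m)$, such that for every $x$,*
$$\int|\lambda-1|\,d\nu_x+\int|W'(x,\cdot)-W(x,\cdot)|\,dm=O(k^{-1/2}),\qquad b'(x)\le\gamma_n(x)+O(k^{-1/2}).$$
*Here $b'$ is the function $b$ of $W'$.*

**Lemma 2.5.** *If $D\equiv p\le1/20$ and $k\ge1$, then $\mathbb E|\mathcal F_n-\mathbb E\mathcal F_n|=O(\sqrt p+k^{-1/2})$.*

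For the rest of this section, $W$ is a normalized kernel. To treat neighborhoods as sets, we work on $\Omega=S\times[0,1]$ with the product of $m$ and Lebesgue measure, denoted $|\cdot|$ or $du$. Functions on $S$ and subsets of $S$ are pulled back to $\Omega$. For measurable $P,Q\subset\Omega$, put
$$e(u,P)=\int_PW(u,v)\,dv,\qquad e(P,Q)=\int_Pe(u,Q)\,du,$$
$$\bar e(u,P)=|P|-e(u,P),\qquad \bar e(P,Q)=|P||Q|-e(P,Q),\qquad \partial P=e(P,P^c).$$
Normalization gives
$$\partial P=|P|-e(P,P)=|P|(1-|P|)+\bar e(P,P).\tag{3}$$
In particular, $\partial P\ge1/4$ whenever $|P|=1/2$. Expanding over the four cells cut out by $P$ and $Q$ gives
$$\partial P+\partial Q=\partial(P\setminus Q)+\partial(Q\setminus P)+2e\big(P\cap Q,(P\cup Q)^c\big),\tag{4}$$
$$\partial P+\partial Q=\partial(P\cap Q)+\partial(P\cup Q)+2e(P\setminus Q,Q\setminus P).\tag{5}$$

The *profile* of $P$ is the function on $S$ giving the lengths of its fibers. A *lift* of $x$ is a set $N$ with profile $W(x,\cdot)$. It satisfies $|N|=1$ and $\partial N=b(x)$. Moreover,
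$$\text{for every $x$ and $P$, some lift $N$ of $x$ has } |N\cap P|=e(x,P).\tag{6}$$
To construct it, take over each $y$ the lowest fraction $W(x,y)$ of the fiber of $P$, and the same fraction of the fiber of $P^c$.

Define the pseudometric
$$\rho(x,y)=\frac12\int|W(x,\cdot)-W(y,\cdot)|\,dm,$$
with closed balls $B(x,t)$. All rows of $W$ have the same integral, so each function $e(\cdot,P)$ is $1$-Lipschitz for $\rho$. We call $S$ *$\delta$-connected* if any two points are joined by a finite chain with steps of $\rho$-length at most $\delta$. If $S$ is connected and $\rho$ is continuous, this holds for all $\delta>0$.

**Assumption 2.** $W$ is a normalized kernel with $M\ge20$, the number $\varepsilon>0$ is small, and $\delta=\sqrt\varepsilon$. The space $S$ is $\delta$-connected, and $b(x)\le 1/4+\varepsilon/2$ for every $x$.

Under this assumption we use three kinds of sets.

- A *window* is a set with profile $(1-t)W(x,\cdot)+tW(y,\cdot)$, where $0\le t\le1$ and $\rho(x,y)\le\delta$.
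- Two windows $N,N'$ with $|N\cap N'|=1/2$ define the *frame* $(L,I,R,Z)=\big(N\setminus N',\ N\cap N',\ N'\setminus N,\ (N\cup N')^c\big)$.
- A *block* is a set $K$ with $|K|=1/2$ and $\bar e(K,K)\le4\varepsilon$.

In the circle model, windows are essentially arcs of length $1$, and $L,I,R$ are consecutive arcs of length $1/2$.

**Lemma 2.6.** *Under Assumption 2, the following hold.*

*(a) The windows form a path-connected family for the distance $|N\triangle N'|$.*

*(b) In every frame, $L,I,R$ are blocks, $e(L,R)\le2\varepsilon$ and $e(I,Z)\le 2\varepsilon$. Also, $e(L,I)$ and $e(I,R)$ equal $1/8+O(\varepsilon)$.*

*(c) For every frame and every block $K$,*
$$\min\{|K\cap I|,|K\cap Z|\}\le2\delta,\qquad \min\{|K\cap L|,|K\cap R|\}\le2\delta .$$

The last lemma assembles local coordinates into a circle. A *chart of accuracy $\eta$* at $x$ is a measurable map $\pi_x:U_x\to[-1/2,1/2]$, where $B(x,1/2-\eta)\subset U_x\subset B(x,1/2)$, with the following properties.

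- (C1) $|\pi_x(x)|\le\eta$, and $|\pi_x(z)-\pi_x(z')|$ is within $\eta$ of $\rho(z,z')$ for all $z,z'\in U_x$.
- (C2) For each interval $J\subset[-1/2,1/2]$, the mass $m(\pi_x^{-1}J)$ is within $\eta$ of the length of $J$.
- (C3) $\int_{S\setminus U_x}W(x,\cdot)\,dm\le\eta$.

**Lemma 2.7.** *Let $W$ be a normalized kernel and let $\eta>0$ be small. Suppose $S$ is $\eta$-connected and every point has a chart of accuracy $\eta$. Then there is a map $\phi:\Omega\to\mathbb R/M\mathbb Z$, carrying $|\cdot|$ to Lebesgue measure, such that*
$$\sup_{u\in\Omega}\int_\Omega\Big|W(u,v)-\mathbf 1\big[\|\phi(u)-\phi(v)\|\le\tfrac12\big]\Big|\,dv=O(\eta).$$

## 3. The lower bound

On a connected latent space, some pair of positions must have exactly half of their friends in common. The constant $1/4$ comes from such a pair.

**Proposition 3.1.** *Let $W$ be a normalized kernel with $M\ge3/2$. Suppose $S$ is connected and $\rho$ is continuous. If $b(x)\le1/4$, there is a point $y$ with*
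$$\int W(x,z)W(y,z)\,m(dz)=\frac12,\qquad b(x)+b(y)\ge\frac12 .$$
*In particular, $\sup b\ge1/4$.*

**Proof of Proposition 3.1:** Let $N$ be a lift of $x$. The continuous function $e(\cdot,N)$ has mean $1-b(x)\ge1/2$ over $N$ and mean $b(x)/(M-1)\le1/2$ over $N^c$. Hence $e(y,N)=1/2$ for some $y$. By (6), some lift $N'$ of $y$ has $|N\cap N'|=1/2$. Then (3) and (4) give
$$b(x)+b(y)=\partial N+\partial N'\ge\partial(N\setminus N')+\partial(N'\setminus N)\ge\frac12 .\qquad\square$$

## 4. The local structure of near-minimizers

Lemma 2.6 determines how many edges join consecutive blocks of a frame, but not how they are arranged. On the circle, the degrees between consecutive blocks are uniformly distributed on $[0,1/2]$. We first show that every near-minimizer shares this property.

**Proposition 4.1.** *Under Assumption 2, every window $N$ equals $L\cup I$ for some frame with the following property. For each pair $(K,K')$ among $(L,I),(I,L),(I,R),(R,I)$,*
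$$|\{u\in K:e(u,K')\le t\}|=t+O(\delta),\qquad 0\le t\le\tfrac12 .\tag{7}$$

**Proof of Proposition 4.1:** We construct a connected family of frames and show that it moves like a translation.

**Step 1: a connected family of frames.** Let $F_z$ denote a lift of $z$. Both $e(z,N)$ and $e(F_z,N)$ have mean $1/M$ over $z\in S$. By (6), there is a window $F$ with
$$|F\cap N|+2e(F,N)\le 3/20.\tag{8}$$
Join $N_0=N$ to $N_1=F$ by a path of windows $N_t$. On the triangle $0\le t\le t'\le1$, consider the continuous function $\omega(t,t')=|N_t\cap N_{t'}|$. It equals $1$ on the diagonal, and $\omega(0,1)<1/2$. Each point $\theta=(t,t')$ with $\omega(\theta)=1/2$ gives a frame $(L_\theta,I_\theta,R_\theta,Z_\theta)$.

Approximate $\omega$ uniformly by functions that are affine on the cells of a triangulation and differ from $1/2$ at its vertices. The level set at $1/2$ of a close approximation consists of disjoint polygonal arcs and loops. It avoids the diagonal and has an odd number of endpoints on the side $t=0$. Hence one arc joins this side to the side $t'=1$. Along a subsequence, the endpoints of these arcs converge to points $\theta_0$ and $\theta_1$ on the respective sides, at which $\omega=1/2$.

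Let $(L,I,R,Z)$ be the frame at $\theta_0$, so that $N=L\cup I$. Since $e(I,R)\le e(N,F)+\frac12|R\setminus F|$, Lemma 2.6(b) gives
$$|R\cap F|\le\tfrac14+2e(N,F)+O(\varepsilon).$$
As $I_{\theta_1}\subset F$, it follows from (8) that $|I_{\theta_1}\cap Z|\ge1/10-O(\varepsilon)$. Thus $|I_{\theta_1}\cap I|\le2\delta$ by Lemma 2.6(c).

The continuous function $s(t,t')=\frac12-|N_t\cap N_{t'}\cap I|$ therefore vanishes at $\theta_0$ and is at least $1/2-2\delta$ at $\theta_1$. Every sufficiently late arc contains a subarc on which $s$ has range exactly $[20\delta,1/2-20\delta]$. Let $\Theta$ be a subsequential Hausdorff limit of these subarcs. Then $\Theta$ is compact and connected, $\omega=1/2$ on $\Theta$, and
$$s(\Theta)=[20\delta,\tfrac12-20\delta],\qquad |I\cap I_\theta|=\tfrac12-s(\theta).$$

**Step 2: the direction of motion.** Consider any frame $(L',I',R',Z')$ and a block $K$ with $2\delta<|K\cap I'|<1/2-6\delta$. By Lemma 2.6(c), $|K\cap Z'|\le2\delta$, and exactly one of $|K\cap L'|$ and $|K\cap R'|$ is at most $2\delta$. We say that $K$ *leans to* the other of these two cells. That cell contains all of $K\setminus I'$ except for mass at most $4\delta$. Both alternatives are closed conditions, so the direction of leaning is constant along a connected family.

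The assertion (7) is symmetric in $L$ and $R$. We may therefore suppose that $I_\theta$ leans to $R$ for all $\theta\in\Theta$. Writing $s=s(\theta)$, we have
$$s-4\delta\le|R\cap I_\theta|\le s,\qquad |L\cap I_\theta|\le2\delta .$$
Hence both $I$ and $R$ have a direction of leaning in the frame at $\theta$. Exchanging the names $L_\theta$ and $R_\theta$ if necessary, suppose that $I$ leans to $L_\theta$ throughout $\Theta$.

We claim that $R$ leans to $R_\theta$ throughout $\Theta$. Otherwise, it leans to $L_\theta$ throughout. Choose $\theta$ with $s=1/4$. The two rectangles
$$(I\cap I_\theta)\times(R\cap I_\theta),\qquad (I\cap L_\theta)\times(R\cap L_\theta)$$
then have sides of mass $1/4+O(\delta)$. Since $I_\theta$ and $L_\theta$ are blocks, the rectangles carry edge weight $1/8-O(\delta)$. This is all of $e(I,R)$ up to $O(\delta)$, so
$$\int_I\big(e(u,R)-\tfrac14\big)_+\,du=O(\delta).$$
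Now choose $\theta$ with $s=3/8$. The set $I\cap I_\theta$ has mass $1/8$, and $e(I\cap I_\theta,R)\ge 3/64-O(\delta)$. The same integral is therefore at least $1/64-O(\delta)$. This contradiction proves the claim.

**Step 3: the degree distributions.** For $\theta\in\Theta$, define
$$L^-=L\cap Z_\theta,\quad L^+=L\cap L_\theta,\qquad I^-=I\cap L_\theta,\quad I^+=I\cap I_\theta,\qquad R^-=R\cap I_\theta,\quad R^+=R\cap R_\theta .$$
We check that
$$|K^-|\ge s-8\delta,\qquad |K^+|\ge\tfrac12-s-8\delta,\qquad K\in\{L,I,R\}.\tag{9}$$
For $I$ and $R$, this follows from Step 2. For $L$, note that $s-4\delta\le|L_\theta\cap I|\le s$ and $|L_\theta\cap R|\le2\delta$. Lemma 2.6(c) gives $|L_\theta\cap Z|\le2\delta$. Hence $|L^+|$ is within $4\delta$ of $1/2-s$, and in particular exceeds $2\delta$. A second use of Lemma 2.6(c) gives $|L\cap R_\theta|\le2\delta$. Together with $|L\cap I_\theta|\le2\delta$, this yields $|L^-|\ge s-8\delta$.

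Let $(K,K')$ be $(L,I)$ or $(I,R)$. Lemma 2.6(b), applied to the frame at $\theta$, gives
$$\bar e(K^+,K'^-)\le2\varepsilon,\qquad e(K^-,K'^+)\le2\varepsilon .$$
By (9) and Markov's inequality with threshold $\delta$,
$$|\{u\in K:e(u,K')\ge s-9\delta\}|\ge\tfrac12-s-10\delta,\qquad |\{u\in K:e(u,K')\le s+9\delta\}|\ge s-10\delta .$$
The same estimates hold with $K$ and $K'$ exchanged and $s$ replaced by $1/2-s$. Since $s$ takes every value in $[20\delta,1/2-20\delta]$, we obtain (7). $\square$

We next turn these degree distributions into coordinates.

**Proposition 4.2.** *Under Assumption 2, every point has a chart of accuracy $O(\delta)$.*

**Proof of Proposition 4.2:** Fix $x$ and a lift $N$ of $x$, and take the frame from Proposition 4.1. The function
$$\pi(z)=e(z,I\cup R)-\tfrac12$$
is $1$-Lipschitz, with values in $[-1/2,1/2]$.

**Step 1: the masses of balls.** By Lemma 2.6(b) and Markov's inequality, there is a set $G\subset\Omega$ with $|G^c|=O(\delta)$ such that, for $u\in G$, the following quantity is at most $\delta$:
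$$\bar e(u,L)+e(u,R)\ \text{ if }u\in L,\qquad \bar e(u,I)+e(u,Z)\ \text{ if }u\in I,$$
$$e(u,L)\ \text{ if }u\in R,\qquad e(u,I)\ \text{ if }u\in Z.$$
Thus $\pi(u)=e(u,I)-1/2+O(\delta)$ on $G\cap L$, and $\pi(u)=e(u,R)+O(\delta)$ on $G\cap I$. On both sets, $1-e(u,N)=|\pi(u)|+O(\delta)$. On $G\setminus N$ we have $e(u,N)\le1/2+\delta$. By (7), every interval $J\subset[-1/2,1/2]$ satisfies
$$|\{u\in N:\pi(u)\in J\}|=|J|+O(\delta).\tag{10}$$

To pass from $e(\cdot,N)$ to $\rho$, note that $1-\rho(x,z)=\int\min\{W(x,\cdot),W(z,\cdot)\}\,dm$. The inequality $0\le\min(p,q)-pq\le p(1-p)$ on $[0,1]^2$ gives
$$0\le1-e(z,N)-\rho(x,z)\le1-e(x,N)\qquad(z\in S).$$
By (10), some $u\in G\cap N$ has $1-e(u,N)=O(\delta)$. For this $u$,
$$1-e(x,N)\le1-e(u,N)+\rho(x,u)\le2\big(1-e(u,N)\big)=O(\delta).$$
Hence $\rho(x,z)=1-e(z,N)+O(\delta)$ for every $z$. For an absolute constant $C_1$, we now have $|G^c|\le C_1\delta$ and
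$$\big||\pi|-\rho(x,\cdot)\big|\le C_1\delta\ \text{ on }G\cap N,\qquad \rho(x,\cdot)>\tfrac12-C_1\delta\ \text{ on }G\setminus N.\tag{11}$$

Put $B^*=B(x,1/2-C_1\delta)$. By (10) and (11), $|B^*\triangle N|=O(\delta)$, and there is an absolute $C_2\ge C_1$ such that
$$\big|m(B^*\cap\pi^{-1}J)-|J|\big|\le C_2\delta,\qquad \big|m(B(x,t))-2t\big|\le C_2\delta\quad(0\le t\le\tfrac12-C_1\delta).\tag{12}$$
Since $x$ was arbitrary, the second estimate holds for every center.

**Step 2: distances.** Put $h=2C_2\delta$ and $U_x=B(x,1/2-8h)$. For $z\in U_x$, the ball $B(z,h)$ lies in $B^*$ and has mass greater than $|G^c|$. It therefore meets $G\cap N$, and (11) gives
$$\big||\pi(z)|-\rho(x,z)\big|\le3h\qquad(z\in U_x).\tag{13}$$

Let $z,z'\in U_x$ and $t=|\pi(z)-\pi(z')|$. We know that $t\le\rho(z,z')$. If $\pi(z)$ and $\pi(z')$ have opposite signs, the triangle inequality through $x$ gives $\rho(z,z')\le t+6h$.

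Otherwise, suppose $|\pi(z)|\le|\pi(z')|$. By (13), $\rho(x,z)+t\le\rho(x,z')+6h$. So $B(z,t+h)$ and $B(z',h)$ both lie in $B^*$. Their images under $\pi$ lie in one interval of length $2t+2h$. If these balls were disjoint, (12) would give
$$2t+4h-2C_2\delta\le2t+2h+C_2\delta,$$
contrary to the choice of $h$. Hence $\rho(z,z')\le t+2h$.

This proves (C1) for the restriction of $\pi$ to $U_x$. By (12), $|U_x\triangle N|=O(\delta)$. This gives (C3), and together with (10) it gives (C2). $\square$

## 5. The characterization of the circle

We first state the deterministic result.

**Theorem 5.1.** *There are absolute constants $C,\varepsilon_0>0$ with the following property. Let $W$ be a normalized kernel with $M\ge20$, and let $0<\varepsilon\le\varepsilon_0$. Suppose $S$ is $\sqrt\varepsilon$-connected and every local clustering coefficient is at least $3/4-\varepsilon$. Then there is a measure preserving map $\phi:\Omega\to\mathbb R/M\mathbb Z$ such that*
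$$\sup_{u\in\Omega}\int_\Omega\Big|W(u,v)-\mathbf 1\big[\|\phi(u)-\phi(v)\|\le\tfrac12\big]\Big|\,dv\le C\sqrt\varepsilon .$$

**Proof of Theorem 5.1:** Assumption 2 holds with $2\varepsilon$ in place of $\varepsilon$. Apply Proposition 4.2 and Lemma 2.7. $\square$

The error does not grow with $M$, so the theorem applies at every level of sparsity. It also covers finite regular graphs satisfying its hypotheses: take $S$ to be the vertex set and $m$ to be counting measure divided by the degree.

We now return to the friendship paradox.

**Theorem 5.2.** *There are absolute constants $C,\varepsilon_1>0$ such that the following hold for every $n\ge2$ and every model satisfying Assumption 1.*

*(i) We have $\sup_x\gamma_n(x)\ge\frac14-Ck^{-1/2}$.*

*(ii) Suppose $\sup_x\gamma_n(x)\le\frac14+\varepsilon$, where $\varepsilon\ge0$ and $\varepsilon+k^{-1/2}\le\varepsilon_1$. Then there are a density $f$, a radius $r$, and a coupling of $A$ with the adjacency matrix $A'$ of $\mathcal G_n(f,r)$ such that, for every $i$ and $x$,*
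$$\mathbb E\Big[\sum_j|A_{ij}-A'_{ij}|\ \Big|\ X_i=x\Big]\le C\big(\sqrt\varepsilon+k^{-1/4}\big)\,k_x .$$
*If $D\equiv p$, one may take $f\equiv1$ and $r=p/2$.*

**Proof of Theorem 5.2:** For (i), we may suppose that $k$ is large and $\gamma_n\le1$. Apply Proposition 3.1 to the kernel $W'$ of Lemma 2.4.

For (ii), put $\eta=\sqrt\varepsilon+k^{-1/4}$ and apply Theorem 5.1 to $W'$. Write $H(u,v)=\mathbf 1[\|\phi(u)-\phi(v)\|\le1/2]$. By Lemma 2.4,
$$\sup_u\int|W(u,v)-H(u,v)|\,dv=O(\eta).\tag{14}$$
It remains to change the measure from $m$ back to $\mu=Dm$.

Suppose $H(u,v)=1$, where $u=(x,t)$ and $v=(y,t')$. The unit arcs centered at $\phi(u)$ and $\phi(v)$ overlap in length at least $1/2$. By (14),
$$\int\min\{W(x,\cdot),W(y,\cdot)\}\,dm\ge\tfrac12-O(\eta).$$
Under the measure $W(x,\cdot)m=\lambda\nu_x$, the set $\{z:D(x)/D(z)\notin[1/2,2]\}$ has mass $O(k^{-1/2})$ by Lemma 2.4. The same holds for $y$. Hence some $D(z)$ is within a factor $2$ of both $D(x)$ and $D(y)$, and $D(y)\le4D(x)$.

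Splitting the integral according to whether $D(y)\le4D(x)$ now gives
$$\int|W(u,v)-H(u,v)|\,D(v)\,dv\le O(\eta)D(x)+D(x)\,\nu_x(\lambda<1/4)=O(\eta)D(x).\tag{15}$$

Let $T_1,\dots,T_n$ be uniform on $[0,1]$ and independent of each other and of everything else. Put $Y_i=\phi(X_i,T_i)/M\in\mathbb R/\mathbb Z$. The $Y_i$ are independent. They have a common density $f$, because $\mu\le m$ and $\phi$ preserves measure. With $r=1/(2M)$, the matrix $A'_{ij}=\mathbf 1[\|Y_i-Y_j\|\le r]$, $i\ne j$, defines $\mathcal G_n(f,r)$.

Given all $X_i$ and $T_i$, the probability that $A_{ij}\ne A'_{ij}$ is the corresponding value of $|W-H|$. So (15) proves the estimate. If $D\equiv p$, then $M=1/p$ and $f\equiv1$. $\square$

The constant in (i) is attained. For the models of [16], we have $\lambda=1+O(r_n)$ on the support of $\nu_x$ and $b=1/4+O(r_n)$, with constants depending on $f$. By (2), $\gamma_n\to1/4$ uniformly when $nr_n^3\to0$. This is why nonuniform densities are allowed in (ii).

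For homogeneous models, the result concerns the observed index.

**Theorem 5.3.** *Consider a sequence of homogeneous models satisfying Assumption 1, with $D\equiv p_n$, $p_n\to0$ and $np_n\to\infty$. Then*
$$\mathcal F_n\ge\tfrac14-o_P(1).$$
*Moreover, $\mathcal F_n\to1/4$ in probability if and only if the graphs can be coupled with $\mathcal G_n(1,p_n/2)$ so that the expected number of differing pairs is $o(n^2p_n)$.*

**Proof of Theorem 5.3:** Let $b_n$ be the constant value of $b$. Lemmas 2.3 and 2.5 give $\mathcal F_n=b_n+o_P(1)$, and Proposition 3.1 gives $b_n\ge1/4$. If $\mathcal F_n\to1/4$, then $b_n\to1/4$ and $\sup\gamma_n\to1/4$. Theorem 5.2(ii) supplies the coupling.

Conversely, suppose such a coupling exists, and let $d_i'$ be the degrees in the RGG. Deleting an edge at $i$ from the RGG destroys at most $d_i'\le 2k+(d_i'-2k)_+$ triangles. Also,
$$\mathbb E\big[d_i'(d_i'-2k)_+\big]\le\mathbb E(d_i'-k)^2\le k.$$
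So the expected number of triangles of the RGG that are absent from the other graph is $o(nk^2)$. The two expected triangle counts are $\frac34\binom n3p_n^2$ and $(1-b_n)\binom n3p_n^2$. Hence $b_n\le1/4+o(1)$. $\square$

For a fixed model we obtain an exact statement about the original node index $\Delta_i$.

**Corollary 5.4.** *Fix a model satisfying Assumption 1. The limit $\beta(x)=\lim_n\mathbb E[\Delta_1\mid X_1=x]$ exists in $[-\infty,\infty]$, and $\sup_x\beta(x)\ge1/4$. If equality holds, then $D$ is a constant $p$, and for every $n$ the graph has the law of $\mathcal G_n(1,p/2)$.*

**Proof of Corollary 5.4:** By (1), $\mathbb E[\Delta_1\mid X_1=x]=(n-1)g(x)+b(x)+o(1)$, where
$$g(x)=\int W(x,y)\Big(\frac{D(y)}{D(x)}-1\Big)\mu(dy),\qquad \int g\,d\mu=\frac12\iint W\psi\,d\mu\,d\mu .$$
Thus the limit exists.

Suppose $\sup\beta<\infty$. Then $g\le0$, so $\iint W\psi=0$. The continuous function $x\mapsto\int W(x,y)|D(x)-D(y)|\mu(dy)$ vanishes almost everywhere, and hence everywhere. Every value of $D$ is therefore taken on a set of positive measure, so $D$ has countable range. As $D$ is continuous and $S$ is connected, $D$ is a constant $p$. It follows that $\beta=b$, and Proposition 3.1 gives the bound.

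If $\sup b=1/4$, Theorem 5.1 applies for every small $\varepsilon>0$. The coupling in the proof of Theorem 5.2 bounds the total variation distance from $\mathcal G_n(1,p/2)$ by $O(n^2\sqrt\varepsilon)$. Let $\varepsilon\to0$. $\square$

We close with three examples.

*The exponent in Theorem 5.1 is optimal.* On $\mathbb R/M\mathbb Z$, let $w_0(t)=\mathbf 1[\|t\|\le1/2]$. Obtain $w$ by changing $w_0$ to $1/2$ wherever $\big|\|t\|-1/2\big|\le h$, and put $W(x,y)=w(x-y)$. The difference $v=w-w_0$ has $L^1$ norm $2h$, and it has integral zero on each of the two modified intervals. Since $w_0*w_0$ is $1$-Lipschitz, the clustering coefficient is
$$\int(w*w)w=\frac34+3\int(w_0*w_0)v+O(h^2)=\frac34+O(h^2).$$
Every row of $W$ is at $L^1$ distance at least $2h$ from all indicator functions.

*Without homogeneity, the supremum cannot be replaced by the average.* In $\mathcal G_n(f,1/40)$, let $f$ be smooth, positive and of period $1/20$. Then $D\equiv1/20$ and Assumption 1 holds. If $f$ concentrates near the multiples of $1/20$, the graph is close to a union of twenty cliques. Hence $\lim_n\mathbb E[\mathcal F_n]=\int b\,d\mu$ can be arbitrarily small.

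*The latent space must be connected.* Let $S$ be the vertex set of a long cycle with the uniform measure, and join equal or adjacent positions. This model is homogeneous and has $b\equiv2/9<1/4$.

## 6. Proof of lemmas

### 6.1. Proof of Lemma 2.3

Condition on $X_1=x$, $X_2=y$ and $A_{12}=1$. Put $q=D(x)$ and $q'=D(y)$. Each other node is independently adjacent to node $1$ with probability $q$, to node $2$ with probability $q'$, and to both with probability $aq$. Hence $d_1-1$ is binomial with parameters $n-2$ and $q$, and
$$\mathbb E[d_2\mid d_1]=1+(d_1-1)a+(n-1-d_1)\frac{q'-aq}{1-q},\qquad \mathbb E\Big[\frac1{d_1}\Big]=\frac{1-(1-q)^{n-1}}{k_x}.$$
Combining these gives
$$\mathbb E\Big[\frac{d_2}{d_1}\Big]=\frac1\lambda+\frac{1-a}{k_x}-E_1,\qquad E_1=\Big(\frac1\lambda-a\Big)(1-q)^{n-2}+\frac{1-a}{k_x}(1-q)^{n-1}.$$
Since $a\le\min(1,1/\lambda)$, $1/\lambda\le\psi+2$ and $q\le1/20$, we have $0\le E_1\le2(\psi+3)e^{-k_x}$. Exchanging the two nodes gives
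$$\mathbb E\Big[\frac{d_1}{d_2}\Big]=\lambda+\frac{\lambda(1-\lambda a)}{k_x}-E_1',\qquad 0\le E_1'\le2(\psi+3)e^{-k_y}.$$
Put $E_2=E_1+E_1'$. Integrate the summands in Definition 2.1 against $(n-1)W(x,y)\mu(dy)=k_x\nu_x(dy)$, and use $\int(1-a)\,d\nu_x=b(x)$. This proves (1) and (2). If $D$ is constant, then $\lambda=1$ and $\psi=0$. $\square$

### 6.2. Proof of Lemma 2.4

If $\lambda\le2$, then $k_y\ge k_x/2$. If $\lambda>2$, then $\psi+3\le7\psi$. For large $k$, both cases give $E_2\le\psi/2+12e^{-k_x/2}$. By (2),
$$\gamma_n(x)\ge\frac{k_x}4\int\psi\,d\nu_x+\frac12\int\big[(1-a)+\lambda(1-\lambda a)\big]\,d\nu_x-O(1/k).\tag{16}$$
Both terms in the brackets are nonnegative, so $\int\psi\,d\nu_x=O(1/k)$. The elementary bound $|\lambda-1|\le\psi+\sqrt\psi$ then gives $\int|\lambda-1|\,d\nu_x=O(k^{-1/2})$.

We also have $\lambda(1-\lambda a)\ge1-a-2|\lambda-1|$. For $\lambda>2$, the right side is negative. For $\lambda\le2$, it follows from the identity $\lambda(1-\lambda a)-(1-a)=(\lambda-1)\big(1-(\lambda+1)a\big)$. Thus (16) yields $b(x)\le\gamma_n(x)+O(k^{-1/2})$.

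Put $\sigma(x)=\int W(x,\cdot)\,dm=\int\lambda\,d\nu_x$. Choose $\tau=Ck^{-1/2}$ with $|\sigma-1|\le\tau$, and define
$$g(x)=1-(1-2\tau)\sigma(x)\in[\tau,3\tau],\qquad W'(x,y)=(1-2\tau)W(x,y)+\frac{g(x)g(y)}{\int g\,dm}.$$
The last term is at most $9\tau/M\le2\tau$, so $0\le W'\le1$. Every row of $W'$ has $m$-integral one. The rows vary continuously in $L^1(m)$, because $1/D$ is bounded.

The difference $W'-W$ is $O(\tau)$ both uniformly and in the $L^1(m)$ norm of each row. Hence $W'(x,\cdot)m$ is within $O(\tau)$ of $\nu_x$ in total variation, and $b'(x)=b(x)+O(\tau)$. $\square$

### 6.3. Proof of Lemma 2.5

Condition on the positions of $j\le5$ nodes and on the edges among them. The degree $d$ of any one of them is a bounded integer plus a binomial variable with parameters $n-j$ and $p$. Thus $d-k$ has conditional $L^8$ norm $O(\sqrt k)$. If the node has a neighbor among these $j$ nodes, then $k/d$ has conditional $L^8$ norm $O(1)$.

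Put $T=\sum_{i<j}A_{ij}(d_i-d_j)^2$. Since $n\mathcal F_n$ is the sum of $(d_i-d_j)^2/(d_id_j)$ over the edges, Hölder's inequality gives
$$\mathbb E\Big|\mathcal F_n-\frac{T}{nk^2}\Big|=O(k^{-1/2}).$$

Let $T'$ be the value of $T$ after node $1$ is deleted. The Efron–Stein inequality gives $\operatorname{Var}T\le n\,\mathbb E(T-T')^2$. Moreover,
$$|T-T'|\le\sum_jA_{1j}(d_1-d_j)^2+\sum_{i,j\ne1}A_{1i}A_{ij}\big(2|d_i-d_j|+1\big).$$
Expand the square of each sum. Every term requires a connected subgraph on at most five nodes, including node $1$. As $D\equiv p$, a specified tree with $j$ edges is present with probability $p^j$. By the conditional moment bounds, the two second moments are $O(k^2\cdot k^2)$ and $O(k^4\cdot k)$. Therefore $\operatorname{Var}\big(T/(nk^2)\big)=O(k/n)=O(p)$, and the lemma follows. $\square$

### 6.4. Proof of Lemma 2.6

**Proof of (a):** Given a set and $t\in[0,1]$, replace the part of each fiber lying in $[0,t]$ by an initial interval of the same length. As $t$ increases, this moves the set continuously to the region under its profile, without changing the profile. The distance between two such regions is the $L^1$ distance between their profiles. Any two window profiles are joined by a polygonal path of window profiles, because $S$ is $\delta$-connected.

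**Proof of (b):** Let $N$ have profile $(1-t)W(x,\cdot)+tW(y,\cdot)$, and put $v=W(x,\cdot)-W(y,\cdot)$. The positive and negative parts of $v$ each have mass at most $\delta$. Hence $\iint v(z)W(z,z')v(z')\,dm\,dm\le2\varepsilon$. Expanding (3) gives
$$\partial N\le(1-t)b(x)+tb(y)+2t(1-t)\varepsilon\le\tfrac14+\varepsilon .$$

We claim that
$$\partial P\ge\tfrac14-\varepsilon\ \text{ if }|P|=1,\qquad \partial P\ge\tfrac14-2\varepsilon\ \text{ if }|P|=\tfrac32 .\tag{17}$$
We may suppose $\partial P\le1/4$. The mean of $e(\cdot,P)$ is $1-\partial P/|P|>1/2$ over $P$, and $|P|/M<1/2$ over $\Omega$. By (6) and part (a), some window $N$ has $|N\cap P|=1/2$. Then (3) and (4) give $\partial P\ge\partial(P\setminus N)-\varepsilon$. Since $|P\setminus N|=|P|-1/2$, this proves the two claims in turn.

For a frame, (3), (4), (5) and (17) now give
$$\bar e(L,L)+\bar e(R,R)+2e(I,Z)\le2\varepsilon,\qquad \bar e(I,I)+2e(L,R)\le4\varepsilon .$$
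Finally, $2e(L,I)=\partial L+\partial I-\partial(L\cup I)=1/4+O(\varepsilon)$, and likewise for $e(I,R)$.

**Proof of (c):** We have
$$|K\cap L|\,|K\cap R|\le e(L,R)+\tfrac12\bar e(K,K)\le4\varepsilon .$$
The same argument applies to $I$ and $Z$. $\square$

### 6.5. Proof of Lemma 2.7

**Step 1: a cyclic net.** Put $\alpha=1/100$. By (C1) and (C2), all balls of radius $\alpha/3$ have mass at least $\alpha/2$. So there is a finite maximal $\alpha$-separated set in $S$, which we call the net. Every point is within $\alpha$ of it.

By (C2), the image of each chart is $O(\eta)$-dense in $[-1/2,1/2]$. In any chart, the images of the net points are therefore $(\alpha-O(\eta))$-separated, and they come within $\alpha+O(\eta)$ of each point of $[-0.4,0.4]$. Consecutive images, one of which lies in $[-0.3,0.3]$, are at most $2\alpha+O(\eta)$ apart.

Link two distinct net points $z,z'$ if $\rho(z,z')\le3\alpha$ and every other net point $w$ satisfies
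$$\rho(z,w)+\rho(w,z')>\rho(z,z')+\alpha .$$
By (C1), a net point in $B(x,1/4)$ is linked exactly to its predecessor and its successor in the order given by $\pi_x$. The links therefore form disjoint cycles, and net points within distance $1/4$ lie on the same cycle. Along an $\eta$-chain, successive nearest net points are within $2\alpha+\eta$ of each other. So there is only one cycle. List it as $x_1,x_2,\dots$, with cyclic indices.

Put $\ell_j=\rho(x_j,x_{j+1})$ and $\pi_j=\pm\pi_{x_j}$, with the sign chosen so that $\pi_j(x_{j+1})>0$. On the common domain of two successive charts,
$$\pi_{j+1}+\ell_j=\pi_j+O(\eta).\tag{18}$$
Indeed, by (C1), the two sides have the same distance from $0$ and the same distance from $\ell_j$, up to $O(\eta)$, and $\ell_j\ge\alpha$.

**Step 2: the map.** Let $V_j$ be the set of points whose nearest net point is $x_j$, with ties resolved by index. For some absolute $C$, the set $V_j$ lies between the preimages under $\pi_j$ of the interval $[-\ell_{j-1}/2,\ell_j/2]$ shrunk and enlarged by $C\eta$ at each end. Hence $m(V_j)=(\ell_{j-1}+\ell_j)/2+O(\eta)$.

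For $z\in V_j$ and $t\in[0,1]$, define modulo $M$
$$\phi(z,t)=\sum_{i<j}m(V_i)+m\{w\in V_j:\pi_j(w)<\pi_j(z)\}+t\,m\{w\in V_j:\pi_j(w)=\pi_j(z)\}.$$
On each $V_j\times[0,1]$, this is the randomized distribution function of $\pi_j$, shifted to an arc of length $m(V_j)$. These arcs tile the circle, so $\phi$ preserves measure.

Put $c_j=\sum_{i<j}m(V_i)+\ell_{j-1}/2$. By (C2), we have modulo $M$, for every cyclic index $j$,
$$\phi=c_j+\pi_j+O(\eta)\ \text{ on }V_j,\qquad c_{j+1}=c_j+\ell_j+O(\eta).\tag{19}$$

**Step 3: the edges.** Suppose $u\in V_j$, $v\in V_i$ and $\rho(u,v)\le\alpha$. Then $\rho(x_i,x_j)\le3\alpha$, so $i$ is at most three steps from $j$ on the cycle. By (18), (19) and (C1),
$$\|\phi(u)-\phi(v)\|\le\rho(u,v)+O(\eta).\tag{20}$$

Now let $u=(x,t)$ and $v\in U_x$. Since the image of $\pi_x$ is $O(\eta)$-dense, we can join $u$ to $v$ in $100$ steps, each of length at most $1/200+O(\eta)\le\alpha$. Summing (20) gives $\|\phi(u)-\phi(v)\|\le1/2+O(\eta)$.

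As $\phi$ preserves measure, the points $v\in U_x$ with $\|\phi(u)-\phi(v)\|>1/2$ have mass $O(\eta)$. Together with (C3), this gives
$$\int W(u,v)\,\mathbf 1\big[\|\phi(u)-\phi(v)\|>\tfrac12\big]\,dv=O(\eta).$$
Both $W(u,\cdot)$ and $\mathbf 1[\|\phi(u)-\phi(\cdot)\|\le1/2]$ have integral one, so their $L^1$ distance is twice this quantity. $\square$
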